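\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Risol}[1]{R_{#1}^{\mathrm{isol}}}
\newcommand{\WCI}{W^{\mathrm{CI}}}
\newcommand{\WNC}{W^{\mathrm{NC}}}
\newcommand{\Ipr}{I^{\mathrm{pr}}}
\newcommand{\Ired}{I^{\mathrm{red}}}
\newcommand{\Iall}{I^{\mathrm{all}}}

\title{Timing Analysis for DAG Tasks under GFP Scheduling: A Short Proof and Two Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Marinho and Petters gave a response-time test for constrained-deadline sporadic DAG tasks under preemptive global fixed-priority scheduling on identical cores. We prove their main theorem, as printed, by integrating one inequality. Their formulas appear to contain two misprints: a bracket that makes the test weaker than intended, and a minimum execution requirement where a maximum is needed. With both corrected, two more short lemmas prove the intended test, using the authors' rule that the iteration must repeat a value exactly. Counterexamples show that the intended test is unsafe if the minimum is kept, or if the limit of the iteration is accepted in place of a repeated value.
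\end{abstract}

\section{Introduction}

A real-time task that needs several cores to meet its deadline is commonly modeled as a \emph{Directed Acyclic Graph} (DAG) of sequential nodes. Under a \emph{global fixed task priority} (GFP) scheduler, such a task is delayed by its own nodes and by those of higher priority tasks. Marinho and Petters~\cite{MP} bounded both delays on $m$ cores. Their first test \cite[Thm.~1]{MP} lets every higher priority task carry unfinished work into the window under study. Their main result \cite[Thm.~3]{MP} allows this \emph{carry-in} for only $m-1$ tasks. Its proof combines a comparison of paths, two workload lemmas whose proofs are sketched, and a sliding-window argument that is given for sequential tasks and transferred to DAGs by analogy.

\paragraph{Related Work}
The bound for one DAG in isolation is due to Graham~\cite{Graham}. Bertogna and Cirinei~\cite{BC} developed response-time analysis for globally scheduled sequential tasks. Baruah~\cite{Baruah} limited carry-in by extending the window backwards, and Guan et al.~\cite{Guan} applied this idea to GFP response times. Baruah and Fisher~\cite{BF} and Chen et al.~\cite{Chen} control such an extension by a load threshold. Lemma~\ref{lem:window} below combines these ideas.

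Later GFP analyses of DAG tasks establish different tests. Melani et al.~\cite{Melani} spread each interfering job over all cores. Fonseca et al.~\cite{Fonseca} take the graph into account and, as Lemma~\ref{lem:ci} does, bound carry-in by a job with maximum requirements that ends at its response-time bound. Dinh et al.~\cite{Dinh} bound the last job in the window by an integer program. We know of no proof of the tests of~\cite{MP} other than the original one.

\paragraph{This Research}
We give a self-contained proof that compares no paths, slides no window and does not pass through sequential tasks. Since the printed test differs from the one its authors evidently intended, we treat both.
\begin{itemize}
\item Theorem~\ref{thm:printed} is \cite[Thm.~3]{MP} as printed. Its proof needs no carry-in analysis at all.
\item Theorem~\ref{thm:tight} is the intended test, in which the factor $1/m$ of \cite[Eq.~(31)]{MP} multiplies the whole workload. It also covers \cite[Thm.~1]{MP}. In both cases \cite[Eq.~(9)]{MP} must use maximum execution requirements, as the text following that equation suggests. This changes nothing when requirements are fixed.
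\item Section~\ref{sec:examples} shows that Theorem~\ref{thm:tight} fails without that correction, so \cite[Thm.~1]{MP} is false as printed. It also shows that the carry-in bound of \cite[Lemma~2]{MP} can fail on short windows, even with fixed requirements.
\end{itemize}
The new step behind Theorem~\ref{thm:tight} is Lemma~\ref{lem:flat}. It implies that the iteration of~\cite{MP}, which accepts only an exactly repeated value, never accepts on a short window.

\section{System Model}

\paragraph{Task specifications}
There are $n$ sporadic tasks $\tau_1,\dots,\tau_n$. Task $\tau_i$ releases jobs at non-negative times, at least $T_i$ apart, with relative deadline $D_i\le T_i$. Each job is a copy of a DAG with one entry node and one exit node. In each job, node $v$ requires some amount of execution in $[a_v,b_v]$, where $0\le a_v\le b_v$. A node is \emph{ready} if its job is released, its parents are finished and it is not. A node with requirement zero finishes at once when its turn comes. Thus a \emph{pending} job (released and unfinished) always has a ready node with work left. A task has \emph{carry-in at} $t$ if a job it released before $t$ is pending at $t$.

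Let $C_i\equals\sum_v b_v>0$, and let $L_i$ be the largest $b$-length of a path (written $C_i^{\mathrm{crit}}$ in~\cite{MP}). Put
\[
\Risol{i}\equals L_i+\frac{C_i-L_i}{m}=\Bigl(1-\frac1m\Bigr)L_i+\frac{C_i}{m}.
\]
We drop the task index when only one task is involved.

\begin{Definition}[Offsets]
The earliest offset $e_v$ is the largest $a$-length of a path from the entry node to $v$, not counting $v$. The latest offset is $\ell_v\equals L-P_v$, where $P_v$ is the largest $b$-length of a path starting at $v$, counting $v$.
\end{Definition}

As printed, \cite[Eqs.~(8)--(10)]{MP} define the latest offset with $a$ in place of $b$ in both $L$ and $P_v$. We call these values the \emph{printed offsets}. Both versions are non-negative.

\paragraph{Platform and scheduler specifications}
The $m$ identical unit-speed cores always run the $m$ ready nodes of highest priority, or all ready nodes if there are fewer. Nodes have the priority of their task, and a smaller index means a higher priority. Preemption and migration are free. A \emph{schedule} may use any permitted releases and requirements and may break ties in any way. As usual, it changes only finitely often in a bounded interval.

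\paragraph{Test specifications}
Consider a task that has been assigned a bound $R$ with $L\le R\le T$, and let $K\equals R-L$. With $x^+\equals\max(x,0)$, define
\begin{align*}
U(t)&\equals\textstyle\sum_v\min\bigl(b_v,(t-e_v)^+\bigr),\\
Z(t)&\equals\textstyle\sum_v\min\bigl(b_v,(t-\ell_v)^+\bigr),\\
N(t)&\equals\textstyle\sum_{k\ge0}U(t-kT).
\end{align*}
These functions are continuous, non-decreasing and zero for $t\le0$. Since $e_v+b_v\le L$, we have $U(t)=C$ for $t\ge L$. The workload bounds $\WNC(\Delta)$ and $\WCI(\Delta)$ are the values of
\begin{equation}
\max_{0\le\phi\le L}\bigl\{U(\Delta+\phi)+N(\Delta+\phi+x-T)-Z(\phi)\bigr\}
\label{eq:W}
\end{equation}
for $x=0$ and $x=K$, respectively.\footnote{These are Eqs.~(29) and~(19) of~\cite{MP}. Since $L\le T-K$, for $t\ge0$ the functions $F^{\text{U-NC}}(t)$ and $F^U(t)$ of that paper equal $N(t)$ and $U(t)+N(t+K-T)$. Its two lower functions equal $Z$ on $[0,L)$ and are at least $Z(L)$ at $L$, so the supremum over $\phi$ is the same.} Both are non-decreasing in $\Delta$. For either version of the offsets, taking $\phi=0$ and using $K\ge0$ gives
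\begin{equation}
N(\Delta)\le\WNC(\Delta)\le\WCI(\Delta).
\label{eq:order}
\end{equation}

Let $X_i(\Delta)$ be the sum of the $\min(m-1,i-1)$ largest of the differences $\WCI_j(\Delta)-\WNC_j(\Delta)$, $j<i$. We study three interference functions:
\begin{align*}
\Ipr_i&\equals\tfrac1m X_i+\textstyle\sum_{j<i}\WNC_j,\\
\Ired_i&\equals\tfrac1m\bigl(X_i+\textstyle\sum_{j<i}\WNC_j\bigr),\\
\Iall_i&\equals\tfrac1m\textstyle\sum_{j<i}\WCI_j.
\end{align*}
The first is the one printed for \cite[Thm.~3]{MP}, and the third is that of \cite[Thm.~1]{MP}. The second is the reading that makes \cite[Thm.~3]{MP} the tighter test, as announced there.

\begin{Definition}[Acceptance]
\label{def:accept}
The test with interference function $I$ accepts the task-set if, for $i=1,\dots,n$ in turn, the sequence
\[
R_i^{\{0\}}=\Risol{i},\qquad
R_i^{\{k\}}=\Risol{i}+I_i\bigl(R_i^{\{k-1\}}\bigr)
\]
has two equal consecutive terms, and their common value $R_i$ is at most $D_i$.
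\end{Definition}

This is the stopping rule stated in both theorems of~\cite{MP}. It ensures that $L_i\le R_i\le T_i$, as assumed above.

\section{Timing Analysis of a Late Job}

One lemma handles both the self-interference of a task and the number of tasks with carry-in. We will use it with the thresholds $h=1$ and $h=m$.

\begin{lemma}[Window of a Late Job]
\label{lem:window}
Let $h\in\{1,\dots,m\}$ and $0<\Delta\le T_i$. Suppose that in some schedule a job of $\tau_i$ does not finish within $\Delta$ of its release. Then there is a time $t_0$ at which at most $h-1$ of $\tau_1,\dots,\tau_{i-1}$ have carry-in, and such that the work $H$ executed by $\tau_1,\dots,\tau_{i-1}$ in $[t_0,t_0+\Delta)$ satisfies
\[
\Delta<\Risol{i}+H/h.
\]
\end{lemma}

\begin{proof}
Let $J$ be the first such job and $r$ its release time. As $\Delta\le T_i$, it is the only pending job of $\tau_i$ throughout $[r,r+\Delta)$. Let $p(t)$ count the cores running $\tau_1,\dots,\tau_{i-1}$ at time $t$. Let $t_0\le r$ be the earliest time such that $p\ge h$ on $[t_0,r)$, an interval that may be empty. Just before $t_0$ we have $p<h\le m$, so every pending higher priority job is running. Hence at most $h-1$ of these tasks have carry-in at $t_0$.

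Let $s(t)$ count the cores running $J$. Put $\chi(t)=1$ if $J$ is pending and all its ready nodes are running, and $\chi(t)=0$ otherwise. Throughout $[t_0,t_0+\Delta)$,
\begin{equation}
1\le\Bigl(1-\frac1m\Bigr)\chi+\frac sm+\frac ph.
\label{eq:point}
\end{equation}
Indeed, before $r$ we have $p\ge h$. From $r$ on, either $\chi=1$ and $s\ge1$, or a ready node of $J$ is waiting and $s+p=m$.

While $\chi=1$, the longest path of remaining work in $J$ shrinks at unit rate, because every maximal path of unfinished nodes starts at a ready node. Thus, over the window, $\int\chi\le L_i$. Also $\int s<C_i$, since $J$ does not finish, and $\int p=H$. Integrating Eq.~\eqref{eq:point} proves the lemma.
\end{proof}

\section{Upper-bound on the Workload and Schedulability Condition}

\begin{lemma}[Workload Without Carry-in]
\label{lem:nc}
The jobs that a task releases at or after time $t$ execute at most $N(t'-t)$ units of work before time $t'$.
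\end{lemma}

\begin{proof}
Node $v$ cannot start until $e_v$ time units after the release of its job. A job released at $r$ therefore executes at most $U(t'-r)$ before $t'$. The successive releases occur no earlier than $t,t+T,t+2T,\dots$, and $U$ is non-decreasing.
\end{proof}

This already suffices for the main theorem of~\cite{MP}.

\begin{theorem}[Schedulability Condition as Printed]
\label{thm:printed}
If the test with $\Ipr$ accepts the task-set, with either version of the latest offsets, then in every schedule every job of each $\tau_i$ finishes within $R_i\le D_i$ of its release.
\end{theorem}

\begin{proof}
Otherwise, apply Lemma~\ref{lem:window} with $h=1$ and $\Delta=R_i$. No higher priority task has carry-in at $t_0$. By Lemma~\ref{lem:nc} and Eq.~\eqref{eq:order},
\[
R_i<\Risol{i}+\sum_{j<i}N_j(R_i)\le\Risol{i}+\Ipr_i(R_i)=R_i,
\]
a contradiction.
\end{proof}

The proof is this short because $\Ipr$ does not divide $\sum_j\WNC_j$ by $m$. The busy-period argument for a single core~\cite{Lehoczky} is then enough.

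\section{Extension to Tasks with Carry-in}

We turn to $\Ired$ and $\Iall$. In this section the latest offsets are $\ell_v=L-P_v$, computed from the maximum requirements. Call $\Delta$ \emph{long} for a task if $U(\Delta)=C$. In particular, every $\Delta\ge L$ is long.

\begin{lemma}[Workload With Carry-in]
\label{lem:ci}
Suppose that in every schedule each job of a task finishes within $R\le T$ of its release. If the task has carry-in at $t_0$ and $\Delta$ is long for it, then it executes at most $\WCI(\Delta)$ in $[t_0,t_0+\Delta)$.
\end{lemma}

\begin{proof}
Let $J$ be its job pending at $t_0$, released at $r$. Earlier jobs have finished. Put $\phi=(t_0-r-K)^+$. Since $t_0<r+R$, we have $\phi\le L$.

Let $v$ be an unfinished node of $J$ that has received $y$ units by $t_0$. Keep the schedule up to $t_0$, and continue it with every unfinished node of $J$ taking its maximum requirement. The result is again a schedule, so $J$ finishes in it by $r+R$. Hence $t_0+P_v-y\le r+R$, that is, $y\ge t_0-r-K-\ell_v$. As $y$ and $\ell_v$ are non-negative, $y\ge(\phi-\ell_v)^+$.

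In the original schedule, the work left in $v$ at $t_0$ is therefore at most $b_v-\min(b_v,(\phi-\ell_v)^+)$. This also holds for finished nodes. So the work left in $J$ is at most
\[
C-Z(\phi)=U(\Delta+\phi)-Z(\phi),
\]
where the equality uses that $\Delta$ is long. By Lemma~\ref{lem:nc}, later jobs add at most $N(t_0+\Delta-r-T)\le N(\Delta+\phi+K-T)$. The sum is at most $\WCI(\Delta)$ by Eq.~\eqref{eq:W}.
\end{proof}

\begin{lemma}[Strict Growth on Short Windows]
\label{lem:flat}
Let $W$ be $\WNC$ or $\WCI$. If $0\le\Delta<\Delta'$ and $\Delta$ is not long, then $W(\Delta)<W(\Delta')$.
\end{lemma}

\begin{proof}
Some node $v$ has $e_v+b_v>\Delta$. Along a path that defines $e_v$, the intervals $[e_u,e_u+b_u]$, including that of $v$, cover $[0,e_v+b_v]$. Hence $U(\Delta)<U(\Delta')$. Likewise, along a path of $b$-length $L$ the intervals $[\ell_u,\ell_u+b_u]$ cover $[0,L]$, so $Z$ is strictly increasing on $[0,L]$.

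Let $\phi$ attain the maximum in Eq.~\eqref{eq:W} for $\Delta$, and use $\phi'=(\phi-(\Delta'-\Delta))^+$ for $\Delta'$. Since $\Delta'+\phi'\ge\Delta+\phi$ and $\phi'\le\phi$, none of the terms $U$, $N$ and $-Z$ decreases. If $\phi=0$, the first increases strictly. If $\phi>0$, the last does.
\end{proof}

\begin{theorem}[Tighter Schedulability Condition]
\label{thm:tight}
Let the latest offsets be computed from the maximum requirements. If the test with $\Ired$, or the test with $\Iall$, accepts the task-set in the sense of Definition~\ref{def:accept}, then in every schedule every job of each $\tau_i$ finishes within $R_i\le D_i$ of its release.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:order}, the interference function has the form
\begin{equation}
I_i=\frac1m\max_S\Bigl(\sum_{j\in S}\WCI_j+\sum_{j<i,\;j\notin S}\WNC_j\Bigr).
\label{eq:max}
\end{equation}
Here $S\subseteq\{1,\dots,i-1\}$ has at most $m-1$ elements for $\Ired$, and is arbitrary for $\Iall$.

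First, $R_i$ is long for every $\tau_j$ with $j<i$. Indeed, for $i>1$ we have $I_i(\Risol{i})>0$, so the non-decreasing sequence of iterates is not constant. Its last term $\Delta<R_i$ satisfies $I_i(\Delta)=R_i-\Risol{i}=I_i(R_i)$. Take $S$ attaining the maximum in Eq.~\eqref{eq:max} at $\Delta$. No summand decreases from $\Delta$ to $R_i$, so none can increase. By Lemma~\ref{lem:flat}, $\Delta$ is long for every such $\tau_j$, and hence so is $R_i$.

Now take the smallest $i$ for which the conclusion fails in some schedule. Apply Lemma~\ref{lem:window} with $h=m$ and window length $R_i$. Bound the at most $m-1$ tasks with carry-in by Lemma~\ref{lem:ci}, and the others by Lemma~\ref{lem:nc} and Eq.~\eqref{eq:order}. Then Eq.~\eqref{eq:max} gives $H/m\le I_i(R_i)$. Thus $R_i<\Risol{i}+I_i(R_i)=R_i$, a contradiction.
\end{proof}

Note: the last paragraph works for any numbers $R_i$ with $\Risol{i}+I_i(R_i)\le R_i\le D_i$, provided that $R_i$ is long for all higher priority tasks. The proviso can be dropped if $\WCI_j(\Delta)$ is replaced by $\WCI_j(\max(\Delta,L_j))$, since Lemma~\ref{lem:ci} then applies to an enlarged window.

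\section{Necessity of the Hypotheses}
\label{sec:examples}

The following examples are not used in the proofs. Each has two tasks and $m\ge2$, so $\Ired_2=\Iall_2=\WCI_1/m$.

\smallskip
\noindent{\bf The printed offsets make $\Ired$ and $\Iall$ unsafe.}
Let $m=2$. Task $\tau_1$ has an entry node with requirement in $[1,13]$, followed by two parallel nodes of requirement $8$ and an exit node of requirement $1$. Its deadline and period are $32$. Thus $C_1=30$, $L_1=22$, $R_1=26$ and $K_1=4$. Task $\tau_2$ is one node of requirement $13$, with $D_2=T_2=28$.

The printed offsets of $\tau_1$ equal its earliest offsets $0,1,1,9$, so $Z=U$. For $13\le\Delta\le28$ and $0\le\phi\le22$ we have $U(\Delta+\phi)=30$ and $N(\Delta+\phi-28)\le N(\phi)=Z(\phi)$, with equality at $\phi=0$. Hence $\WCI_1(\Delta)=30$. The iterates for $\tau_2$ are $13,28,28$, and both tests accept.

Release $\tau_1$ at time $0$ with entry requirement $13$, and at time $32$ with entry requirement $1$. It occupies both cores during $[13,21)$ and $[33,41)$. A job of $\tau_2$ released at time $13$ receives only $12$ units by its deadline $41$.

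\smallskip
\noindent{\bf A limit cannot replace a repeated value.}
Let $m=6$ and let all requirements be fixed, so that the two versions of the offsets agree. A \emph{block} $B$ consists of $15$ parallel unit nodes. Between a unit entry node and a unit exit node, $\tau_1$ has the two parallel branches
\[
B\to4\to B\to5\qquad\text{and}\qquad10\to B,
\]
where a number stands for one node with that requirement. Let $D_1=T_1=30$. Then $C_1=66$, $L_1=13$ and $K_1=53/6$. Task $\tau_2$ is one unit node with $D_2=T_2=5$.

Every node of $\tau_1$ lies on a longest path, so $Z=U$. The slope of $U$ is $16$ on $[1,2]$, $[6,7]$ and $[11,12]$. It is $2$ on the rest of $[1,12]$ and at most $1$ elsewhere. For $1\le\Delta\le5$ the term $N$ in Eq.~\eqref{eq:W} vanishes, and a window of length $\Delta$ meets the three steep intervals in total length at most $1$. Hence $\WCI_1(\Delta)=2\Delta+14$, attained at $\phi=1$. The iteration for $\tau_2$ is $R\mapsto(R+10)/3$. It converges to the fixed point $5=D_2$ without reaching it. Rounding each iterate up to an integer gives $1,4,5,5$.

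Release $\tau_1$ at time $0$ and break ties in favor of larger requirements. The node of requirement $10$ runs in $[1,11)$. The other branch runs its first block in $[1,4)$, the next node in $[4,8)$ and its second block in $[8,11)$. In $[11,14)$ the remaining block runs beside the node of requirement $5$. All six cores are thus busy during $[8,14)$, and a job of $\tau_2$ released at time $8$ misses its deadline. Moreover, $\tau_1$ executes $30$ units in $[8,13)$, whereas $\WCI_1(5)=24$. So the bound of \cite[Lemma~2]{MP} does not hold for all window lengths.

\section{Conclusions}

The main theorem of~\cite{MP}, as printed, follows from Eq.~\eqref{eq:point} and the earliest start times of the nodes. The intended tighter test follows from the same inequality once the latest offsets use maximum requirements. Its carry-in bound is valid on long windows, and the exact stopping rule accepts no others. An implementation of that test which rounds the iterates, or solves for the fixed point directly, remains safe if it takes either precaution in the note after Theorem~\ref{thm:tight}.

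\end{document}
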